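# Classification with missing data and exponentially many dependent features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sell, Berrett and Cannings showed that, in fixed dimension, classification with missing data is governed by the nonzero terms of an anova-type decomposition built from conditional expectations. We determine how the required sample size grows with the dimension $d$. Suppose that the terms of order greater than a fixed $k$ vanish and that the others are Hölder continuous. Suppose also that missingness does not alter regressions on at most $k$ features, and that the laws of at most $k$ features satisfy a tail and overlap condition. Then order $\log d$ available cases per set of $k$ features are necessary and sufficient for a fixed small excess risk. Neither sparsity nor independence is assumed. The key is a Parseval inequality for this generally non-orthogonal decomposition, with constants depending only on $k$. The tail condition cannot be dropped: the requirement jumps from $\log d$ to at least order $d^k$ when the tail exponent of the original framework falls to one. For $k=1$, with lower densities bounded away from zero and $m$ single-feature records per feature, we also find the exact minimax rate when $m\le d\le\exp(m^{1/8})$. It is polynomially slower than the rate for independent features.

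## 1 Introduction

Data sets with very many features seldom contain a complete record. If each of $d$ features is observed independently with probability $p$, a record is complete with probability $p^d$. A classifier must then be assembled from small groups of features that have been seen together.

Sell, Berrett and Cannings (2024), henceforth SBC, gave a nonparametric framework for this task. For a feature vector $X\in\mathbb R^d$, a label $Y\in\{0,1\}$ and a set $S$ of features, let $\eta_S(x):=\mathbb P(Y=1\mid X_S=x_S)$. Up to the centring of the constant term, their decomposition is

$$f_\omega:=\sum_{T\subseteq\omega}(-1)^{|\omega\setminus T|}\eta_T,\qquad\text{so that}\qquad \eta_S=\sum_{\omega\subseteq S}f_\omega. \tag{1}$$

Assuming that many of the $f_\omega$ vanish, they obtained a minimax rate whose exponent does not involve $d$. However, $d$ is fixed in their theory, and their constants grow faster than exponentially with it. This leaves open whether the framework escapes the curse of dimensionality. Even when all terms of order greater than $k$ vanish, about $d^k$ unknown functions remain.

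We show that it does, under a tail condition that cannot be removed. For Hölder terms, and under SBC's condition on the missingness mechanism, Theorem 1 shows that order $\log d$ available cases per set of $k$ features are necessary and sufficient. The tail condition is that the laws of at most $k$ features expand small sets, as Gaussian laws do. All terms of order at most $k$ may be nonzero, the features may be dependent, and no record need contain more than $k$ features. Theorem 3 shows that slightly heavier tails force a sample size polynomial in $d$. Theorem 4 gives the exact rate in the additive case with single-feature records, and shows that dependence changes its exponent.

The main obstacle is that (1) is not orthogonal for dependent features. For example, if $X_1=X_2$, then $f_{\{1,2\}}=-f_{\{1\}}$. Many individually undetectable terms could therefore have a large sum. Theorem 6 controls this for every feature distribution, by using the fact that $S\mapsto\eta_S$ is at once a martingale and a polynomial of degree $k$. Under our assumptions, it follows that a set of features of size independent of $d$ nearly suffices for all $2^d$ prediction problems simultaneously.

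The closest earlier result is that of Eskenazis and Ivanisvili (2022). They used the Bohnenblust–Hille inequality and thresholding to learn bounded low-degree functions on the uniform Boolean cube from $O(\log d)$ samples, and we borrow this idea. Eskenazis, Ivanisvili and Streck (2023) proved a matching lower bound in $d$, and Dinur et al. (2007) had shown that such functions essentially depend on few variables. Extensions to larger finite alphabets (Klein et al., 2024; Defant et al., 2026) also concern product measures, where orthogonality is available. Here the cube is the set of observation patterns, so the feature distribution need not be a product.

High-dimensional additive and interaction models are usually studied under sparsity (Raskutti, Wainwright and Yu, 2012; Bhattacharya, Fan and Mukherjee, 2024), as is marginal screening (Fan, Feng and Song, 2011). Ferrere, Gamboa and Loubes (2026) treat non-sparse additive regression with a dependent design, with $d=o(n)$ and a joint density bounded above and below. Work on missing features in high dimensions includes linear discriminant analysis (Cai and Zhang, 2019), linear regression (Risebrow and Berrett, 2026) and halfspaces with a margin (Kou, Wang and Meka, 2026).

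We end this section with notation. Observation patterns are subsets of $[d]:=\{1,\dots,d\}$. Distances are taken in the supremum norm $|\cdot|_\infty$. We write $B_r(x)$ for an open ball and $A^r:=\bigcup_{x\in A}B_r(x)$. The laws of $X$ and $X_\omega$ are $\mu$ and $\mu_\omega$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. We set $\eta:=\eta_{[d]}$. Positive constants $c,C$ may change from line to line, and never depend on the dimension, the sample size or the patterns.

## 2 Statistical setting and minimax results

Let $(X_i,Y_i,O_i)$, $i\in[n]$, be independent copies of $(X,Y,O)\sim Q$, where $O\subseteq[d]$. We observe $Y_i$, $O_i$ and the coordinates of $X_i$ in $O_i$. Like SBC, we condition on $O_i=o_i$ for all $i$, where the $o_i$ belong to a collection $\mathcal O$ of patterns. The excess risk of a classifier and the minimax risk over a class $\mathcal Q$ are

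$$\mathcal E(\hat C):=\int|2\eta-1|\,\mathbf 1\{\hat C\ne\mathbf 1_{\{\eta\ge1/2\}}\}\,d\mu,\qquad \mathcal R(\mathcal Q):=\inf_{\hat C}\sup_{Q\in\mathcal Q}\mathbb E_Q\{\mathcal E(\hat C)\mid O_1=o_1,\dots,O_n=o_n\}.$$

Record $i$ is an *available case* for $\omega$ if $\omega\subseteq o_i$, and $n_\omega$ is the number of such records. Fix $1\le k<d$. We write $\underline n$ and $\bar n$ for the minimum and the average of $n_\omega$ over $|\omega|=k$.

Our first condition is that of SBC, imposed only on small sets of features. As they show, it allows some mechanisms that are missing not at random.

**Definition 1.** The missingness is *admissible* if every $o\in\mathcal O$ has positive probability and $\mathbb P(Y=1\mid X_\omega,O=o)=\eta_\omega(X)$ whenever $\omega\subseteq o$ and $|\omega|\le k$.

**Definition 2.** Let $F(S):=\sum_{\omega\subseteq S,\,|\omega|\le k}f_\omega$ and $\delta\in[0,1]$. The distribution has *order $k$ with defect $\delta$* if $|\eta_S-F(S)|\le\delta$ almost surely for every $S\subseteq[d]$.

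Defect zero means that $f_\omega=0$ for $|\omega|>k$. This is SBC's structural assumption with maximal patterns of size at most $k$, and without a lower bound on the signal strength.

**Example 1.** Suppose that the features are independent given a latent variable $\Theta$. Let $\eta=g_\emptyset+\sum_{1\le|\omega|\le k}g_\omega(x_\omega)$, where $\mathbb E\{g_\omega(X_\omega)\mid\Theta,X_{\omega\setminus\{j\}}\}=0$ for all $j\in\omega$. Conditioning first on $\Theta$ and all features but one shows that $\mathbb E(g_\omega\mid X_S)=0$ unless $\omega\subseteq S$. Hence $f_\omega=g_\omega$ and the defect is zero. For instance, the features may have arbitrarily dependent magnitudes and independent symmetric signs, with each $g_\omega$ odd in every argument.

**Example 2.** Definition 2 restricts $\mu$ and $\eta$ jointly, and cannot be replaced by additivity of $\eta$. Let $v_1,\dots,v_d$ be the rows of a Hadamard matrix, and let $X$ be uniform on $\{\pm v_i\}$. For $\sigma\in\{-1,1\}^d$, the linear function $\eta(x)=1/2+(2d)^{-1}\sum_i\sigma_iv_i^Tx$ labels the rows arbitrarily. The worst-case excess risk is thus at least $(1-1/d)^n/2$, even with complete data.

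Let $\mu_{\omega|o}$ be the law of $X_\omega$ given $O=o$. Let $\mathcal M_\omega$ consist of $\mu_\omega$ and the laws $\mu_{\omega|o}$ with $\omega\subseteq o\in\mathcal O$.

**Definition 3.** Let $\psi:(0,1]\to(0,2^{-k}]$ be nondecreasing. The marginals are *$\psi$-expanding* if

$$\nu'(A^r)\ge\min\{\nu(A)/r,\ \psi(r)\} \tag{2}$$

for all $1\le|\omega|\le k$, all $\nu,\nu'\in\mathcal M_\omega$, all Borel sets $A$ and all $r\in(0,1]$.

With $\nu=\nu'$, this says that a rare set has a much more probable neighbourhood. With $\nu\ne\nu'$, it is an overlap condition between the training and test laws. If (2) holds for some positive function $\psi$, then it holds for $2^{-k}\wedge\sup_{r'\le r}\psi(r')$, so the restrictions on $\psi$ lose nothing.

**Example 3.** Let $X$ be Gaussian with variances at most $\sigma^2$ and any correlation matrix. The Gaussian isoperimetric inequality (Borell, 1975) gives $\mu_\omega(A^r)\ge\Phi\{\Phi^{-1}(\mu_\omega(A))+r/\sigma\}$. Since $\Phi(u+s)/\Phi(u)\to\infty$ as $u\to-\infty$ for each $s>0$, the law $\mu_\omega$ satisfies (2) with a function $\psi$ depending only on $\sigma$. If also $1/K\le d\mu_{\omega|o}/d\mu_\omega\le K$, then Definition 3 holds with $\psi(r/K^2)/K$.

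**Definition 4.** For $\beta\in(0,1]$ and $C_S\ge1$, the terms are *smooth* if each $f_\omega$ with $|\omega|\le k$ has a version satisfying $|f_\omega(x)-f_\omega(x')|\le C_S|x_\omega-x'_\omega|_\infty^\beta$.

By McShane's extension theorem, it suffices to check this on the support. We fix $\beta$ and $C_S$ throughout, and write $\mathcal Q(k,\delta,\psi)$ for the class given by Definitions 1–4.

**Theorem 1.** *There are $c>0$ and a function $N:(0,1)\to(0,\infty)$, depending only on $k,\psi,\beta,C_S$, such that the following hold for all $d>k$, all $\delta\in[0,1]$ and all patterns. First,*

$$\mathcal R\{\mathcal Q(k,\delta,\psi)\}\ge c\min\Big\{1,\Big(\frac{\log d}{\bar n}\Big)^{1/2}\Big\}. \tag{3}$$

*Second, for every $\epsilon\in(0,1)$,*

$$\mathcal R\{\mathcal Q(k,\delta,\psi)\}\le\epsilon+8\cdot72^k\delta\qquad\text{whenever}\qquad\underline n\ge N(\epsilon)\log d. \tag{4}$$

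*If $\psi(r)\ge ar^b$ for some $a,b>0$, then one may take $N(\epsilon)=C\epsilon^{-1/\lambda}$ for some $\lambda>0$.*

The dependence on $d$ is therefore sharp. We do not claim the same for $\epsilon$: the function $N$ given by the proof is very large, and deteriorates quickly with $k$. No margin condition is assumed.

**Corollary 2.** *Restrict $\mathcal Q(k,0,\psi)$ to distributions under which the events $\{j\in O\}$ are independent with probability $p$, and let $\mathcal O$ contain all possible patterns. Along any sequence of triples $(n,d,p)$, the unconditional minimax excess risk tends to zero if and only if $np^k/\log d\to\infty$.*

We next examine the tail condition. SBC use the lower density $\rho_\nu(x):=\inf_{0<r<1}\nu(B_r(x))/r^{|\omega|}$ of a law $\nu$ on $\mathbb R^\omega$. For $\gamma\ge0$ and $C_L\ge3^{k(\gamma\vee1)}$, let $\mathcal Q_\gamma$ be the class with defect zero in which (2) is replaced by

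$$\nu\{x:\rho_{\nu'}(x)<\xi\}\le C_L\xi^\gamma\qquad\text{for all }\xi>0,\ \nu,\nu'\in\mathcal M_\omega,\ 1\le|\omega|\le k. \tag{5}$$

This is a symmetric form of their tail condition. Up to the choice of norm, the two agree on these marginals when data are missing completely at random.

For a law $\nu$ on $\mathbb R$, let $\mathcal Q_\nu$ be the class with $k=1$, defect zero, smooth terms, $O$ independent of $(X,Y)$, and every feature distributed as $\nu$.

**Theorem 3.** *(a) If $\gamma>1$, then $\mathcal Q_\gamma$ satisfies (3), and $\mathcal R(\mathcal Q_\gamma)\le C(\log d/\underline n)^\lambda$ for some $\lambda>0$. If $\gamma\le1$, then*

$$\mathcal R(\mathcal Q_\gamma)\ge\frac1{2k}\Big\{1-\binom dk^{-1}\Big\}^{\bar n}.$$

*(b) Let $\nu$ have a log-concave density. If $\int e^{t|x|}\,d\nu(x)<\infty$ for every $t>0$, then $\mathcal Q_\nu$ satisfies (3) and (4) with $\delta=0$. Otherwise $\mathcal R(\mathcal Q_\nu)\ge c(1-1/d)^{\bar n}$ for all large $d$.*

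*The constants and the function $N$ depend only on the parameters of the class.*

Neither scale has an intermediate regime. In part (b), Gaussian marginals require order $\log d$ available cases, whereas Laplace marginals require at least order $d$. This distinction does not appear in the fixed-dimensional rate of SBC, which is continuous in $\gamma$.

Our last minimax result concerns the additive case. Fix $c_0\in(0,1/32]$. Let $\mathcal Q_{\rm add}$ be the class with $k=1$ and defect zero in which (2) is replaced by

$$\nu(B_r(x))\ge c_0r\qquad\text{for all }j\in[d],\ \nu\in\mathcal M_{\{j\}},\ x\in\operatorname{supp}\mu_{\{j\}},\ r\in(0,1]. \tag{6}$$

**Theorem 4.** *Suppose that every record contains exactly one feature, and that each feature appears in $m$ records. For all sufficiently large $m$ and all $m\le d\le\exp(m^{1/8})$,*

$$c\,m^{-\beta^2/(4\beta^2+5\beta+2)}\le\mathcal R(\mathcal Q_{\rm add})\le C\,m^{-\beta^2/(4\beta^2+5\beta+2)}.$$

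*The lower bound holds even with data missing completely at random. Over the subclass with independent features, the minimax risk is at most $Cm^{-\beta/(4\beta+3)}$.*

For Lipschitz terms, the exponent is $1/3$ in fixed dimension. In high dimensions it is at least $1/7$ with independent features, and exactly $1/11$ with dependent ones.

## 3 The screening classifier

SBC's classifier thresholds estimated terms of (1). Ours uses such estimates to select features, and then estimates every term among the selected features at a finer bandwidth.

For $h\in(0,1]$, partition $\mathbb R^\omega$ into a grid of half-open cubes of side $h$. The *window* of a point is the union of its cube and the adjacent cubes, $3^{|\omega|}$ in all. Let $\hat\eta_{\omega,h}(x)$ be the mean label of the available cases for $\omega$ in the window of $x_\omega$, or $1/2$ if there are none. In particular, $\hat\eta_{\emptyset,h}$ is the mean of all the labels. Define $\hat f_{\omega,h}$ from these estimates as in (1).

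Call $x_\omega$ *$h$-reliable* if, for every $T\subseteq\omega$, the window of $x_T$ contains at least a proportion $\psi(h)/2$ of the available cases for $T$.

> **Algorithm 1.** The inputs are the data, bandwidths $h_1,h_2$, a threshold $\tau$, and a test point $x$ observed on a set $S\subseteq[d]$.
>
> 1. Select each $\omega$ with $1\le|\omega|\le k$ for which $|\hat f_{\omega,h_1}|>\tau$ at some $h_1$-reliable point. Let $\hat J$ be the union of the selected sets.
> 2. Let $\hat\eta_S$ be $\sum_{\omega\subseteq S\cap\hat J,\,|\omega|\le k}\hat f_{\omega,h_2}$, truncated to $[0,1]$.
> 3. Output $\mathbf 1\{\hat\eta_S(x)\ge1/2\}$.

For fixed $k$, the running time is polynomial in $n$ and $d$.

**Theorem 5.** *For each $\epsilon\in(0,1)$ there are $h_1,h_2,\tau$ and $N(\epsilon)$, depending only on $\epsilon,k,\psi,\beta,C_S$, such that $\underline n\ge N(\epsilon)\log d$ implies*

$$\sup_{Q\in\mathcal Q(k,\delta,\psi)}\mathbb E_Q\Big\{\max_{S\subseteq[d]}\|\hat\eta_S-\eta_S\|\Bigm|O_1=o_1,\dots,O_n=o_n\Big\}\le\frac\epsilon2+4\cdot72^k\delta.$$

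*If $\psi(r)\ge ar^b$ for some $a,b>0$, then $N(\epsilon)$ is bounded by a polynomial in $1/\epsilon$.*

One fit therefore serves every pattern of missing features at the test point. The result rests on the following theorem, which needs no assumption on tails or smoothness. Write

$$e(J):=\sum_{\omega\not\subseteq J,\ |\omega|\le k}\|f_\omega\|^2.$$

**Theorem 6.** *Let $(X,Y)$ have any distribution with $\max_S\|\eta_S-F(S)\|\le\delta$.*

*(a) If $\delta=0$, then*

$$36^{-k}\operatorname{Var}\eta(X)\le\sum_{\omega\ne\emptyset}\|f_\omega\|^2\le36^k\operatorname{Var}\eta(X).$$

*(b) For any sets $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_k\subseteq J\subseteq[d]$,*

$$\max_S\|\eta_S-\eta_{S\cap J}\|\le12^k\max_{l\in[k]}\big\{(1+|J_{l-1}|)^{k-1}e(J_l)\big\}^{1/2}+3\cdot72^k\delta.$$

## 4 Proofs

Probabilities are conditional on the patterns unless stated otherwise. In every lower bound, $O$ is independent of $(X,Y)$, so Definition 1 holds and $\mathcal M_\omega=\{\mu_\omega\}$.

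### 4.1 The lower bounds in Theorems 1 and 3

**The logarithmic bound.** Let the features be independent with a nondegenerate law $\nu$. For $\mathcal Q(k,\delta,\psi)$ and $\mathcal Q_\gamma$, take $\nu$ uniform on $\{-1,1\}$. Every atom of $\mu_\omega$, $|\omega|\le k$, then has mass at least $2^{-k}$, so (2) and (5) hold.

Choose a 1-Lipschitz function $\phi$ with $|\phi|\le1$ that is centred and not almost surely zero under $\nu$. Put $t^2:=\min(1,\log d/\bar n)$, and consider the $2\binom dk\ge2d$ regression functions

$$\eta^{\omega,s}(x):=\frac12+\frac{st}{4k}\prod_{j\in\omega}\phi(x_j),\qquad|\omega|=k,\quad s\in\{-1,1\}.$$

These are smooth, and have defect zero by Example 1. Any two of them lie strictly on opposite sides of $1/2$ with positive probability. Hence the sum of the two excess risks of any classifier is at least $ct$. Here $c$ depends on the pair only through $|\omega\cap\omega'|$ and $ss'$, so it can be chosen uniformly.

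Compare each hypothesis with $\eta\equiv1/2$. A record contributes Kullback–Leibler divergence at most $t^2/4$ if it is an available case for $\omega$, and zero otherwise. Under the uniform prior, the mutual information is thus at most $\bar nt^2/4\le(\log d)/4$. By Fano's inequality, every test errs with probability at least $1/4$. This proves (3) for all three classes.

**The polynomial bounds.** Let $\nu$ be a law on $\mathbb R$, and let $A$ be a set with $\nu(A)=k/d$. Let $\phi$ be as above, and suppose that it vanishes outside $A$.

Draw $\Theta$ uniformly from the subsets of $[d]$ of size $k$. Given $\Theta$, draw the features independently, from $\nu(\cdot\mid A)$ if $j\in\Theta$ and from $\nu(\cdot\mid A^c)$ otherwise. Each feature then has law $\nu$. For independent uniform signs $\sigma_\omega$, let

$$\eta(x):=\frac12+\frac1{2k}\sum_{|\omega|=k}\sigma_\omega\prod_{j\in\omega}\phi(x_j).$$

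Only the term with $\omega=\Theta$ can be nonzero, so $\eta\in[0,1]$. The terms are smooth, and Example 1 applies.

The likelihood involves $\sigma_\omega$ only if some available case for $\omega$ has all its $\omega$-coordinates in $A$. With probability $\{1-\binom dk^{-1}\}^{n_\omega}$ there is no such case, and the posterior of $\sigma_\omega$ is then uniform. Averaging over the value of $\Theta$ at the test point and using Jensen's inequality, the Bayes excess risk is at least

$$\frac1{2k}\Big(\frac{\int|\phi|\,d\nu}{\nu(A)}\Big)^k\Big\{1-\binom dk^{-1}\Big\}^{\bar n}. \tag{7}$$

For Theorem 3(a), let $\nu$ put mass $k/(2d)$ at each of $\pm1$ and the rest at zero. Take $A=\mathbb R\setminus\{0\}$, and let $\phi$ be the identity truncated to $[-1,1]$. Each $\mu_\omega$ with $|\omega|\le k$ has at most $3^k$ atoms, and $\rho_{\mu_\omega}(x)\ge\mu_\omega(\{x\})$. The left side of (5) is therefore at most $\min(1,3^k\xi)\le3^k\xi^\gamma$ when $\gamma\le1$. Now (7) gives the claim.

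For Theorem 3(b), write the density as $e^{-V}$ with $V$ convex. By symmetry, suppose that an exponential moment of the right tail is infinite. Then the right derivative of $V$ increases to a finite limit $a>0$. Take $A=(u,\infty)$ with $\nu(A)=1/d$. As $d\to\infty$, the conditional law of $X_j-u$ given $X_j\in A$ converges to the exponential law with rate $a$.

Let $b(y):=\max\{0,\min(y,1-y)\}$ and $\phi(x):=\theta b(x-u)-b(x-u-1)$, with $\theta$ chosen to centre $\phi$. Then $\theta\to e^{-a}<1$, and the ratio in (7) has a positive limit. ∎

### 4.2 The lower bound in Theorem 4

We construct many tiny terms that share a hidden sign $Z$. Their total shifts $\eta$, while the larger terms that compensate for them reveal little about $Z$.

Let $\epsilon:=m^{-\beta^2/(4\beta^2+5\beta+2)}$. Limits below are taken as $m\to\infty$. Set

$$M:=\lceil\epsilon^{-2-2/\beta}\rceil,\qquad b:=\epsilon/M,\qquad b_l:=2^lb,\qquad \pi:=\epsilon^{2/\beta},\qquad H:=\lceil b^{-1/\beta}\rceil,$$

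and choose $L$ with $\epsilon^2\le b_L<2\epsilon^2$. Then $L\to\infty$, $L=O(\log m)$, $M\le d$, and

$$mb^2/H\le mb^{2+1/\beta}\le1/M. \tag{8}$$

Only the first $M$ features matter. The others are independent and uniform on $[0,1]$.

**The values of the terms.** Let $Z$ be a uniform sign. Give each $j\le M$ an independent random type, as follows.

- *Asymmetric type $l\in\{0,\dots,L-1\}$* has probability $\pi_l:=2^{-l}\pi_0$. It produces $V_j=Zb_l$ with probability $2/3$, and $V_j=-Zb_{l+1}$ otherwise.
- *Symmetric type $l\in\{1,\dots,L\}$* has probability $\pi$. It produces $V_j=\pm b_l$ with equal probabilities.

The normalising constant satisfies $\pi_0\to1/2$. Given $Z$ and the types, the $V_j$ are drawn independently, and they are centred.

Call the largest absolute value that a type can produce its size. The sum of the $M$ sizes has mean at most $2L\epsilon+2M\pi b_L\le4+o(1)$, and variance $O(b_L)$. It therefore exceeds $10$ with probability $o(1)$, even conditionally on the type of one feature. When it does, *reset* all types to asymmetric type $0$ before drawing the $V_j$. Thus $\sum_j|V_j|\le10$ always.

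**The features.** Fix signs $\sigma_{j,v}$ for $j\le M$ and $v\in[H]$. If $|V_j|>b$, feature $j$ is in the *coarse* state $V_j$. Otherwise $V_j=Zb$, and the feature is in the *fine* state $(v,s)$, where $v$ is uniform on $[H]$ and $s=Z\sigma_{j,v}$.

Let $f_j$ equal $V_j/20$ on the coarse states and $bs\sigma_{j,v}/20$ on the fine states. In both cases $f_j=V_j/20$. By Example 1, $\eta:=1/2+\sum_jf_j$ has order one and defect zero.

The marginal probabilities of the states do not depend on $\sigma$. Each coarse state has mass at least $\pi/4$. The fine states have a common mass $h\ge b^{1/\beta}/8$, and total mass $1/3+o(1)$.

Represent each state by an interval whose length is its mass, and draw the feature uniformly from that interval. Place the coarse intervals in a row with gaps $\pi/4$, and the fine intervals in a row with gaps $h$. Separate the two rows by distance one. The jumps of $f_j$ are at most $\epsilon^2/5\le(\pi/4)^\beta$ in the first row, and at most $b/10\le h^\beta$ in the second. Hence $f_j$ is smooth.

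To verify (6), consider a row with gap $g$ and total length $\ell\ge1/4$. Each of its intervals has length at least $g$, so a ball of radius $r\le2g$ centred in the support has mass at least $r/2$. Any segment of length $r$ within the row has mass at least $(r-g)/2$. Every such ball with $r\le1$ therefore has mass at least $\min(r,\ell/2)/4\ge r/32$.

**The information about $Z$.** Give $\sigma$ the uniform prior. Let $P_z$ be the joint law of the training data and a test point, where the test point has $Z=z$ and is generated without the reset. Let $D_j$ denote the records containing feature $j$. Under $P_z$, the pairs $(D_j,X_j)$ are independent across $j$.

Since $\pi_{l-1}/3=2\pi_l/3$, the states $\pm b_l$ with $1\le l<L$ have the same probabilities under $P_+$ and $P_-$. The probabilities of the states $\pm b_L$ are at least $\pi/2$, and differ between $P_+$ and $P_-$ by $\pi_{L-1}/3\le1/(M\epsilon)$. A coarse state carries no information about $\sigma$. The coarse states thus contribute at most $4/(M^2\epsilon^2\pi)\le4/M$ to the $\chi^2$-divergence for one pair.

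A fine state $(v,s)$ has the same probability under both laws, and conditioning on it fixes $\sigma_{j,v}=zs$. Flipping this sign changes the law of one record by at most $b^2/H$ in $\chi^2$-divergence. By joint convexity and (8), the fine states contribute at most $(1+b^2/H)^m-1\le2/M$. The densities $p_\pm$ of $P_\pm$ therefore satisfy

$$\int p_+^2/p_-\le(1+6/M)^M\le e^6.$$

**The excess risk.** At the test point, let $G$ be the sum of the coarse values and $N_0$ the number of fine states. Then $20(\eta-1/2)=G+ZbN_0$. On the observable event

$$\mathcal A:=\{|G|\le\epsilon/8,\ N_0\ge M/4\},$$

we have $Z(2\eta-1)\ge\epsilon/80$.

Under $P_+$, the variable $G$ is a sum of independent terms bounded by $2\epsilon^2$. It has mean $-2\pi_0\epsilon/3$ and variance of order $M\pi b_L^2\asymp\epsilon^2$. Also $N_0/M\to1/3$ in probability. The Berry–Esseen theorem now gives $P_+(\mathcal A)\ge c$. By Cauchy–Schwarz,

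$$P_+(\mathcal A)^2\le\int_{\mathcal A}(p_+\wedge p_-)\int\frac{p_+^2}{p_+\wedge p_-}\le(1+e^6)\int_{\mathcal A}(p_+\wedge p_-).$$

Thus, for every classifier, the probability that $\mathcal A$ occurs and the output differs from $\mathbf 1\{Z=1\}$ is bounded away from zero. Restoring the reset changes this probability by $o(1)$. The Bayes excess risk is therefore at least $c\epsilon$. ∎

### 4.3 Proof of Theorem 6

We use two known results. The first is Chebyshev's extremal inequality: a real polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(3+\sqrt8)^k\le6^k$ on $[-3,3]$.

The second is the Bohnenblust–Hille inequality on the Boolean cube (Defant, Mastyło and Pérez, 2019). With $q:=2k/(k+1)$, it states that a multilinear polynomial of degree at most $k$ that is bounded by one on $\{-1,1\}^d$ has coefficients whose $\ell_q$-norm is bounded in terms of $k$ alone.

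**Lemma 7.** *Let $p(z)=\sum_{|U|\le k}a_U\prod_{j\in U}z_j$ have coefficients in a real Hilbert space, and norm at most one on $\{0,1\}^d$. Then $\sum_U\|a_U\|^2\le36^k$. If the coefficients are real, then also $\sum_U|a_U|^q\le C$, where $C$ depends only on $k$.*

*Proof.* By multilinearity, $\|p\|\le1$ on $[0,1]^d$. For $s\in\{-1,1\}^d$, the point with coordinates $1/2+t(s_j-1/2)/3$ lies in $[0,1]^d$ when $|t|\le1$, and equals $s$ when $t=3$. Applying Chebyshev's inequality to linear functionals of $p$ gives $\|p(s)\|\le6^k$. The first claim follows by averaging $\|p(s)\|^2$ over $s$, and the second from the Bohnenblust–Hille inequality. ∎

The next lemma takes the place of orthogonality.

**Lemma 8.** *In the setting of Theorem 6, let $A,B\subseteq[d]$ be disjoint. For nonempty $U\subseteq B$, let $g_U:=\sum_{V\subseteq A,\ |U\cup V|\le k}f_{U\cup V}$, and put $\Gamma^2:=\sum_U\|g_U\|^2$. Then*

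$$\|\eta_{A\cup B}-\eta_A\|\le6^k\Gamma+3\cdot36^k\delta.$$

*Proof.* For $T\subseteq B$, define

$$G(T):=F(A\cup T)-F(A)=\sum_{\emptyset\ne U\subseteq T}g_U.$$

Let $y:=\|G(B)\|$ and $u:=\max_T\|G(T)\|$. Since $\|\eta_{A\cup T}-\eta_A\|\le\|\eta_{A\cup B}-\eta_A\|$, we have $u\le y+4\delta$.

Let $T\subseteq T'\subseteq B$. The function $G(T)$ depends only on $x_{A\cup T}$, so it is orthogonal to $\eta_{A\cup B}-\eta_{A\cup T'}$. Hence

$$|\langle G(T),G(B)-G(T')\rangle|\le2\delta u. \tag{9}$$

Attach an independent uniform mark in $[0,1]$ to each element of $B$. For $0\le s\le t\le1$, let $T$ and $T'$ contain the elements with marks at most $s$ and $t$ respectively. Then

$$\mathbb E\langle G(T),G(T')\rangle=K(s,t):=\sum_{U,V}\langle g_U,g_V\rangle\,s^{|U|}t^{|V\setminus U|}.$$

By (9), the polynomial $K(s,1)-K(s,t)$ is bounded by $2\delta u$ on $[0,1/2]\times[1/2,1]$. It has degree at most $k$ in each variable. Two applications of Chebyshev's inequality extrapolate this bound to the point $(1,0)$:

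$$|K(1,1)-K(1,0)|\le2\cdot36^k\delta u.$$

Now $K(1,1)=y^2$, while

$$K(1,0)=\sum_{V\ne\emptyset}\langle g_V,\tilde g_V\rangle,\qquad\text{where}\qquad\tilde g_V:=\sum_{U\supseteq V}g_U.$$

Up to signs, the $\tilde g_V$ are coefficients of $T\mapsto G(B\setminus T)$, viewed as a polynomial in the indicator vector of $T$. Lemma 7 gives $\sum_V\|\tilde g_V\|^2\le36^ku^2$, so $K(1,0)\le6^k\Gamma u$. Therefore

$$y^2\le(y+4\delta)(6^k\Gamma+2\cdot36^k\delta),$$

which implies $y\le6^k\Gamma+(2\cdot36^k+4)\delta$. Finally, $\|\eta_{A\cup B}-\eta_A\|\le y+2\delta$. ∎

*Proof of Theorem 6.* For the first inequality in (a), apply Lemma 8 with $A=\emptyset$ and $B=[d]$. For the second, apply Lemma 7 to $S\mapsto\eta_S-\eta_\emptyset$.

For (b), it suffices to treat $J=J_k$, since conditional expectations are orthogonal projections. Fix $S$, and split it into the blocks $E_l:=S\cap(J_l\setminus J_{l-1})$, $l\in[k]$, and the remainder $R:=S\setminus J_k$. For $I\subseteq[k]$, let $E_I:=\bigcup_{l\in I}E_l$ and

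$$\Delta_I:=F(E_I\cup R)-F(E_I).$$

Every set $\omega$ contributing to some $\Delta_I$ meets $R$, so it meets at most $k-1$ of the blocks. It contributes precisely when $I$ contains the indices of those blocks. Consequently,

$$\sum_{I\subseteq[k]}(-1)^{|I|}\Delta_I=0. \tag{10}$$

Suppose that $I$ omits an index $l$. Put $A:=E_I\cap J_{l-1}$ and $B:=(E_I\cup R)\setminus A$. Then $B$ is disjoint from $J_l$. Each $g_U$ in Lemma 8 has at most $(1+|A|)^{k-1}$ summands, so Cauchy–Schwarz gives

$$\Gamma^2\le(1+|J_{l-1}|)^{k-1}e(J_l).$$

Since $A\subseteq E_I\subseteq A\cup B=E_I\cup R$, we obtain

$$\|\Delta_I\|\le\|\eta_{A\cup B}-\eta_A\|+2\delta\le6^k\Gamma+(3\cdot36^k+2)\delta.$$

By (10), $\|\Delta_{[k]}\|$ is at most the sum of these $2^k-1$ bounds. The result follows because $\|\eta_S-\eta_{S\cap J_k}\|\le\|\Delta_{[k]}\|+2\delta$. ∎

### 4.4 Proofs of Theorem 5, Theorem 1 and Corollary 2

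In this subsection $Q\in\mathcal Q(k,\delta,\psi)$, and $C$ depends only on $k$. For almost every $x$, the polynomial $S\mapsto F(S)(x)$ is bounded by $2$. Applying Lemma 7 pointwise and integrating gives

$$\sum_{|\omega|\le k}\|f_\omega\|^2\le C,\qquad\sum_{|\omega|\le k}\int|f_\omega|^q\,d\mu\le C. \tag{11}$$

Expansion prevents a term of small norm from having its energy concentrated on a rare event.

**Lemma 9.** *For $t\in(0,1]$, let $\theta(t):=t\,\psi\{(t/C_S)^{2/\beta}\}^{1/2}$. Then*

$$\sum_{1\le|\omega|\le k,\ \|f_\omega\|<\theta(t)}\|f_\omega\|^2\le Ct^{2/(k+1)}.$$

*Proof.* Let $f=f_\omega$ be a term in the sum. Put $r:=(t/C_S)^{2/\beta}\le t^2$ and $A:=\{|f|>2t\}$. Smoothness gives $A^r\subseteq\{|f|>t\}$, so $\mu_\omega(A^r)<\psi(r)$ by Markov's inequality. It follows from (2) that

$$\mu_\omega(A)\le r\mu_\omega(A^r)\le t^{2-q}\int|f|^q\,d\mu.$$

Since $|f|\le2^k$ almost surely, splitting the integral over $A$ and its complement gives

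$$\|f\|^2\le(2+4^k)\,t^{2-q}\int|f|^q\,d\mu.$$

Now sum over $\omega$ using (11), and note that $2-q=2/(k+1)$. ∎

**Lemma 10.** *Let $h\in(0,1]$, $\xi:=h^\beta\psi(h)/4$ and $C_1:=5^{k+1}C_S$, and suppose that $\underline n\ge4\cdot3^k/\xi^2$. With probability at least $1-2(d+1)^ke^{-\underline n\xi^2/8}$, the following hold for all $|\omega|\le k$.*

*(i) The points that are not $h$-reliable have $\mu_\omega$-measure at most $6^kh$.*

*(ii) Every $h$-reliable $x$ satisfies $|\hat f_{\omega,h}(x)-f_\omega(x)|\le4^{k+1}C_Sh^\beta$ and $\mu_\omega(B_{3h}(x))\ge\psi(h)/4$.*

*(iii) $\|\hat f_{\omega,h}-f_\omega\|\le C_1h^{\beta/2}$.*

*Proof.* We use the versions $\eta_\omega=\sum_{T\subseteq\omega}f_T$, which have Hölder constant $2^kC_S$. Let $\hat\nu_\omega$ be the empirical law of $X_{i,\omega}$ over the available cases, and let $\bar\nu_\omega$ be its expectation. Consider the suprema, over all windows $W$, of

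$$|\hat\nu_\omega(W)-\bar\nu_\omega(W)|\qquad\text{and}\qquad\Big|\frac1{n_\omega}\sum_{i:\,\omega\subseteq o_i}\{Y_i-\eta_\omega(X_i)\}\mathbf 1\{X_{i,\omega}\in W\}\Big|.$$

By Definition 1, both expressions are absolute values of centred averages. Each point lies in at most $3^k$ windows, so in each case the variances sum to at most $3^k/n_\omega$. As $n_\omega\ge\underline n$, each supremum has mean at most $\xi/2$. By the bounded differences inequality, it exceeds $\xi$ with probability at most $e^{-\underline n\xi^2/8}$. We work on the event that no supremum exceeds $\xi$.

(i) Let $A$ be a cube in $\mathbb R^T$ whose window $W$ has $\hat\nu_T(W)<\psi(h)/2$. Then $\bar\nu_T(W)<\psi(h)$. Since $A^h\subseteq W$, averaging (2) over the available cases gives $\mu_T(A)\le h\bar\nu_T(W)$. Such cubes therefore have total mass at most $3^kh$. Now sum over $T\subseteq\omega$.

(ii) At a reliable point, each $T\subseteq\omega$ satisfies

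$$|\hat\eta_{T,h}-\eta_T|\le2\xi/\psi(h)+2^kC_S(2h)^\beta\le2^{k+2}C_Sh^\beta.$$

Summing over $T$ gives the first claim. The window $W$ of $x$ has $\bar\nu_\omega(W)\ge\psi(h)/4$, so $\mu_{\omega|o}(W)\ge\psi(h)/4$ for some $o$. The second claim follows from (2), because $W^h\subseteq B_{3h}(x)$.

(iii) Combine (i) and (ii) with the almost sure bound $|\hat f_{\omega,h}-f_\omega|\le2^k$. ∎

*Proof of Theorem 5.* Let $\epsilon_0\in(0,1/2]$. Set $\tau_0:=1$ and

$$\tau_l:=\theta\big\{(\epsilon_0\tau_{l-1}^{k-1})^{k+1}\big\},\qquad l\in[k].$$

This sequence is decreasing. For $l\in[k]$, let $J_l$ be the union of the sets $\omega$ with $|\omega|\le k$ and $\|f_\omega\|\ge\tau_l$. By (11) and Lemma 9,

$$1+|J_{l-1}|\le C\tau_{l-1}^{-2},\qquad e(J_l)\le C\epsilon_0^2\tau_{l-1}^{2(k-1)}.$$

Theorem 6(b) now shows that every $J\supseteq J_k$ satisfies

$$\max_S\|\eta_S-\eta_{S\cap J}\|\le C\epsilon_0+3\cdot72^k\delta. \tag{12}$$

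Define the tuning parameters by

$$\tau:=\tau_k/2,\qquad C_1h_1^{\beta/2}=\tau/4,\qquad C_1h_2^{\beta/2}=\epsilon_0\{\tau^2\psi(h_1)\}^k.$$

Then $h_2\le h_1\le1$. Suppose that the conclusions of Lemma 10 hold at both bandwidths.

If a nonempty $\omega$ is not selected, parts (i) and (ii) give $\|f_\omega\|\le\tau+C_1h_1^{\beta/2}<\tau_k$. Hence $\hat J\supseteq J_k$.

If $\omega$ is selected, part (ii) and smoothness give $|f_\omega|\ge\tau/2$ on a ball of mass at least $\psi(h_1)/4$. Hence (11) yields

$$1+|\hat J|\le\frac C{\tau^2\psi(h_1)}.$$

There are at most $(1+|\hat J|)^k$ terms in step 2 of the algorithm. By part (iii), their sum is within $C\epsilon_0$ of $F(S\cap\hat J)$. Together with Definition 2 and (12), this gives

$$\max_S\|\hat\eta_S-\eta_S\|\le C\epsilon_0+4\cdot72^k\delta.$$

On the exceptional event the error is at most one. That event has probability at most $\epsilon_0$ once

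$$\underline n\ge C\{h_2^\beta\psi(h_2)\}^{-2}\log(1/\epsilon_0)\log d.$$

Taking $\epsilon_0$ to be a small multiple of $\epsilon$ proves the first claim. If $\psi(r)\ge ar^b$, each of $\tau_1,\dots,\tau_k,h_1,h_2$ is bounded below by a constant times a power of $\epsilon$. This proves the second. ∎

*Proof of Theorem 1.* The lower bound was proved in Section 4.1. The upper bound follows from Theorem 5, since a plug-in classifier has excess risk at most $2\|\hat\eta_{[d]}-\eta\|$. ∎

*Proof of Corollary 2.* Unconditionally, each $n_\omega$ with $|\omega|=k$ is binomial with mean $np^k$. Thus

$$\mathbb P(\underline n<np^k/2)\le d^ke^{-np^k/8},$$

and sufficiency follows from Theorem 5. For necessity, repeat the Fano argument of Section 4.1 with $t^2=\min\{1,\log d/(np^k)\}$. The mutual information is at most $t^2\mathbb E(\bar n)/4\le(\log d)/4$, so the minimax risk is at least $ct$. ∎

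### 4.5 The upper bounds in Theorem 3

It suffices to verify Definition 3, with a polynomial $\psi$ in part (a).

**Part (a).** We use an iteration of De Giorgi type. Let $\gamma>1$ and $b:=k\gamma/(\gamma-1)$, and define $a$ by $C_L4^{k\gamma}a^{\gamma-1}=2^{-b}$. Fix $\nu'\in\mathcal M_\omega$, a point $x$ in its support and $r\in(0,1]$. Put $r_i:=r(1+2^{-i})/2$ and $m_i:=\nu'(B_{r_i}(x))$.

Every $y\in B_{r_{i+1}}(x)$ has $\rho_{\nu'}(y)\le m_i(r2^{-i-2})^{-k}$. Hence (5) gives

$$m_{i+1}\le C_L(4/r)^{k\gamma}2^{ik\gamma}m_i^\gamma.$$

If $m_0\le ar^b$, then induction gives $m_i\le ar^b2^{-ib}$ for every $i$. This contradicts $m_i\ge\nu'(B_{r/2}(x))>0$. Thus $\nu'(B_r(x))>ar^b$.

The function $\rho_{\nu'}$ vanishes outside the support of $\nu'$. By (5), any set $A$ with $\nu(A)>0$ therefore meets that support, and so $\nu'(A^r)\ge ar^b$. This proves (2).

**Part (b).** Let $p$ be the density of $\nu$. As all exponential moments are finite, the slope of $-\log p$ is unbounded in each direction in which the support is unbounded. Given $r\in(0,1]$, we can therefore choose $R\ge1$ such that

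$$p\{x-\operatorname{sgn}(x)r/2\}\ge p(x)/r\qquad\text{for }|x|>R.$$

If $A$ meets the compact set $[-R,R]\cap\operatorname{supp}\nu$, then $\nu(A^r)$ is bounded below by a positive number depending only on $r$ and $\nu$. Otherwise, shifting the points of $A$ towards the origin by $r/2$ shows that $\nu(A^r)\ge\nu(A)/r$. ∎

### 4.6 The upper bounds in Theorem 4

Let $\kappa:=1+1/\beta$ in general, and $\kappa:=1$ for independent features. Set

$$\epsilon:=m^{-\beta/\{2\beta+1+2\kappa(\beta+1)\}},\qquad\tau:=\epsilon^2,\qquad M:=\tau^{-\kappa},$$

and define the bandwidths by $12C_Sh_1^\beta=\tau$ and $h_2^\beta=\epsilon/M$. In each case $\epsilon$ is the claimed rate, and $mh_2=M/\epsilon^2$. Split the records for each feature into two halves. Write $f_j:=f_{\{j\}}$, and let $\|f_j\|_\infty$ be the supremum of $|f_j|$ over the support.

**Selection.** Using the first halves, put $j$ in $\hat J$ if $|\hat f_{j,h_1}|>\tau$ at some training value of feature $j$.

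By (6), at most $3/(c_0h_1)$ grid intervals meet the support of a given feature, and each of their windows has training probability at least $c_0h_1$. Apply Chernoff's bound to the window counts, and then Hoeffding's inequality to the labels given the features. Outside an event of probability at most

$$Cdh_1^{-1}\exp(-cmh_1^{1+2\beta})\le Cdm\exp(-cm^{1/7})\le C\epsilon,$$

all these windows are nonempty, and $|\hat f_{j,h_1}-f_j|\le4C_Sh_1^\beta$ on the support for every $j$. The selection statistic is then within $6C_Sh_1^\beta=\tau/2$ of $\|f_j\|_\infty$. Hence $\|f_j\|_\infty>\tau/2$ for $j\in\hat J$, and $\|f_j\|_\infty\le2\tau$ otherwise.

Comparing $\eta_S(x)$ on the sets of positive and negative terms shows that $\sum_j|f_j(x_j)|\le1$ almost surely. By smoothness and (6), each selected feature has $\int|f_j|\,d\mu\ge c\tau^{1+1/\beta}$. For independent features the support is a product, so $\sum_j\|f_j\|_\infty\le1$. In either case, $|\hat J|\le CM$. Moreover, Theorem 6(b) with $k=1$ gives

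$$\|\eta-\eta_{\hat J}\|^2\le C\sum_{j\notin\hat J}\|f_j\|_\infty\int|f_j|\,d\mu\le C\epsilon^2.$$

**Estimation.** Apply steps 2 and 3 of Algorithm 1 to the second halves. Condition on the first halves, and fix $x\in\operatorname{supp}\mu$. The estimates $\hat\eta_{j,h_2}(x)$ use disjoint sets of records, so they are independent.

Each window count is binomial with mean at least $cmh_2$. Hence each estimate has absolute bias at most $Ch_2^\beta+e^{-cmh_2}\le C\epsilon/M$, and variance at most $C\{h_2^{2\beta}+1/(mh_2)\}\le C\epsilon^2/M$. Their sum over $\hat J$ therefore has mean squared error at most $C\epsilon^2$.

The overall mean label enters with a coefficient of size at most $CM$. It contributes mean squared error at most $CM^2/(md)\le C\epsilon^2$, because $M\le m\epsilon^2\le d$. Thus $\mathbb E\|\hat\eta_{[d]}-\eta\|\le C\epsilon$, and the plug-in inequality completes the proof. ∎

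## References

Bhattacharya, S., Fan, J. and Mukherjee, D. (2024). Deep neural networks for nonparametric interaction models with diverging dimension. *Ann. Statist.* **52**.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216.

Cai, T. T. and Zhang, L. (2019). High-dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. Roy. Statist. Soc. B* **81**, 675–705.

Defant, A., Galicer, D., Mansilla, M., Mastyło, M. and Muro, S. (2026). Support-sensitive Bohnenblust–Hille inequalities and local invariants on Hamming schemes. arXiv:2607.05594.

Defant, A., Mastyło, M. and Pérez, A. (2019). On the Fourier spectrum of functions on Boolean cubes. *Math. Ann.* **374**, 653–680.

Dinur, I., Friedgut, E., Kindler, G. and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* **160**, 389–412.

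Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *Proc. STOC 2022*. arXiv:2109.10162.

Eskenazis, A., Ivanisvili, P. and Streck, L. (2023). Low-degree learning and the metric entropy of polynomials. *Discrete Analysis* 2023:17.

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* **106**, 544–557.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Klein, O., Slote, J., Volberg, A. and Zhang, H. (2024). Quantum and classical low-degree learning via a dimension-free Remez inequality. *Proc. ITCS 2024*. arXiv:2301.01438.

Kou, Y., Wang, Y. and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13**, 389–427.

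Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Sell, T., Berrett, T. B. and Cannings, T. I. (2024). Nonparametric classification with missing data. *Ann. Statist.* **52**. arXiv:2305.11672.
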